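\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rowspace}{rowspace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\maxrank}{max-rank}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{example}{\indent Example}[section]
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{remark}{\indent Remark}[section]

\newcommand{\ff}{\mathbb{F}}
\newcommand{\AAA}{\mathbb{A}}
\newcommand{\BBB}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Nin}{\mathcal{N}_{in}}
\newcommand{\spn}[1]{\langle #1 \rangle}

\title{A Short Proof of the Rank Theorems for\\ Linear Data Dissemination in Wireless Networks}
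\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two rank theorems of Kubjas and Skachek on scalar linear data dissemination in error-free broadcast networks. The first theorem expresses the optimal number of transmissions in one round as a constrained minimum of a sum of ranks. The second gives an upper bound for any number of rounds in which the requests can be met; as in the original proof, each node counts as its own neighbor. We derive both from one lemma on subspaces. The argument also shows that the upper bound is the exact optimum among linear protocols in which every node can decode every symbol as early as it could under flooding.
\end{abstract}

\section{Introduction}

In \emph{index coding}, one sender serves several receivers, each of which already holds a part of the data. The model is due to Birk and Kol~\cite{BK}, and the length of its shortest linear code was identified with a minimum rank in~\cite{BBJK}. A rank formula for \emph{data exchange}, where all nodes hear each other and want all the data, is stated in~\cite[Theorem~5]{ESS}. For multihop data exchange over large enough fields, the admissible transmission schedules are described by cut conditions in~\cite{CW}.

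Kubjas and Skachek~\cite{KS} combined these models into the \emph{data dissemination problem}, which allows any directed graph and any requests. They proved an exact rank formula for one round of linear coding~\cite[Theorem~IV.1]{KS}, and an upper bound for many rounds~\cite[Theorem~VI.4]{KS}. Their proof of the first result uses orthogonal complements to produce two inputs that a receiver cannot distinguish. Their proof of the second is separate and much longer. It develops a tensor calculus for matrix families and constructs a transmission matrix entry by entry.

The closest short arguments that we know concern one sender and one round, with coded side information. Lee, Dimakis and Heath~\cite[Theorem~1]{LDH} compare coefficients in the decoding equations and then apply Sylvester's rank inequality. Byrne and Calderini~\cite[Lemmas~III.5 and~III.9]{BC} obtain a subspace criterion for decoding from the solvability of linear systems, and then use a rank factorization.

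Our proof records only the span of the linear forms that each node holds. In one round, a node passes on a subspace of this span, at a cost equal to the dimension of the subspace. In matrix notation, this is the one-round theorem. The many-round theorem follows by applying the same observation to each step of \emph{flooding}, the protocol in which every node forwards all that it knows.

\begin{example}
\label{ex:path}
Take the path $1 \leftrightarrow 2 \leftrightarrow 3$. Node $1$ holds $x_1$, nodes $2$ and $3$ hold $x_2$, and each node wants the symbol it lacks. To keep pace with flooding, nodes $1$ and $2$ must both transmit in the first round, and node $2$ must transmit again in the second. These three transmissions suffice. If node $1$ can wait, two are enough: node $1$ sends $x_1$, and then node $2$ sends $x_1+x_2$.
\end{example}

We prove both theorems of~\cite{KS}, over every finite field. The proofs need no orthogonal complements, decoding matrices, rank inequalities for products, or tensor identities. For many rounds we make explicit two assumptions on which the original statement also depends: the requests can be met, and each node is its own neighbor (Remark~\ref{rem:conventions}). We show in addition that the many-round bound is exactly the least cost of keeping pace with flooding by linear coding.

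The tools are standard. The span above is the \emph{knowledge space} of network coding, as used by Sundararajan, Shah and M\'edard~\cite{SSM}. Decoding as membership in a subspace appears in~\cite{BBJK,BC}, and a comparison of coded protocols with flooding appears in~\cite{H}. Broadcasting a basis is also how~\cite{KS} attains the one-round formula. Our contribution is the reduction of both theorems to one elementary lemma. Relative to an adaptation of~\cite{LDH,BC}, the saving for one round is modest; most of the saving is in the many-round theorem.

\section{Notation}

Let $\ff$ be a finite field and $[n]=\{1,\dots,n\}$. Unit row vectors are written $\bm{e}_m$. For $S\subseteq[n]$, let $\spn{S}\subseteq\ff^n$ be the span of $\{\bm{e}_m : m\in S\}$.

The $j$-th row of a matrix $\bm{D}$ is $\bm{D}^{[j]}$, the diagonal matrix with diagonal $\bm{u}$ is $\diag(\bm{u})$, and $\otimes$ is the Kronecker product. The $n\times n$ identity and all-one matrices are $\bm{I}$ and $\bm{E}$. In a directed graph $\cG(\cV,\cE)$, put $\Nin(\ell)=\{v : (v,\ell)\in\cE\}$.

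\section{Problem setup}

A network is a directed graph $\cG(\cV,\cE)$ with $\cV=[k]$. The data is a column vector $\bm{x}\in\ff^n$. Node $\ell$ starts with the symbols $x_m$, $m\in\cP_\ell$, and requests the symbols $x_m$, $m\in\cT_\ell\subseteq[n]\setminus\cP_\ell$.

By a \emph{protocol} we always mean an instance of the scalar linear Protocol~$\mathsf{P}$ of~\cite{KS}, which runs as follows.
\begin{itemize}
\item In each round, every node broadcasts some linear combinations of the symbols it held when the round began. Each combination counts as one transmission. All out-neighbors receive it without error and store it.
\item After the last round, every node must obtain each requested symbol as a linear combination of the symbols it holds.
\item The coefficients are fixed in advance, and recovery must be correct for all $\bm{x}$.
\end{itemize}

\begin{definition}[\cite{KS}]
An assignment of the sets $\cP_\ell,\cT_\ell$ is \emph{feasible} if each requested symbol is held by a node with a directed path to the requester. A strongly connected network is \emph{$r_0$-solvable} if $r_0$ is the least number of rounds that suffices for every feasible assignment.
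\end{definition}

Every symbol in a protocol is a linear form $\bm{x}\mapsto\bm{u}\bm{x}$. The form determines the row vector $\bm{u}$, so we identify the two. The \emph{knowledge space} of a node is the span of the vectors it holds. By the rules above, this space is exactly the set of vectors that the node may send in the next round or output at the end. Initially it is $\spn{\cP_\ell}$.

For a tuple $\cS=(\cS_v)_{v\in\cV}$ of subsets of $[n]$, let $\AAA(\cS)$ be the family of $kn\times n$ matrices $\bm{A}$ formed by stacking $n\times n$ blocks $\bm{A}_1,\dots,\bm{A}_k$ with $\rowspace(\bm{A}_v)\subseteq\spn{\cS_v}$. The possession family of~\cite{KS} is $\AAA=\AAA(\cP)$. For $\bm{A}\in\AAA(\cS)$, put
\begin{align}
c(\bm{A}) &= \sum_{v\in\cV}\rank(\bm{A}_v), \nonumber\\
K_\ell(\cS,\bm{A}) &= \spn{\cS_\ell}+\sum_{v\in\Nin(\ell)}\rowspace(\bm{A}_v).
\label{eq:update}
\end{align}

\begin{lemma}
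\label{lem:round}
Let a round begin with the knowledge spaces $\spn{\cS_\ell}$, $\ell\in\cV$.
\begin{enumerate}
\item[(a)] For every $\bm{A}\in\AAA(\cS)$, the round can be run with exactly $c(\bm{A})$ transmissions so that it ends with the knowledge spaces $K_\ell(\cS,\bm{A})$.
\item[(b)] However the round is run, there is $\bm{A}\in\AAA(\cS)$ such that it uses at least $c(\bm{A})$ transmissions and ends with the knowledge spaces $K_\ell(\cS,\bm{A})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let each node $v$ broadcast a basis of $\rowspace(\bm{A}_v)$. For (b), take a maximal independent set of the vectors that $v$ broadcasts. These are at most $n$ vectors of $\spn{\cS_v}$; pad them with zero rows to form $\bm{A}_v$. In both cases the vectors sent by $v$ span $\rowspace(\bm{A}_v)$, so node $\ell$ ends with the space~\eqref{eq:update}.
\end{proof}

\section{The optimum for one round}

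Let $\bm{P}_\ell$ and $\bm{T}_\ell$ be the diagonal $0/1$ matrices with ones in the positions $\cP_\ell$ and $\cT_\ell$, respectively. Let $\bm{A}_{\Nin(\ell)}$ be the stack of the blocks $\bm{A}_v$, $v\in\Nin(\ell)$.

\begin{theorem}[{\cite[Theorem~IV.1]{KS}}]
\label{thm:one}
For any network and any assignment, the least number of transmissions in a one-round linear protocol that meets all requests is
\[
\min_{\bm{A}\in\AAA}\ \sum_{\ell\in\cV}\rank(\bm{A}_\ell),
\]
where the minimum is subject to
\begin{equation}
\rowspace\begin{bmatrix}\bm{A}_{\Nin(\ell)}\\ \bm{P}_\ell\end{bmatrix}
\supseteq\rowspace(\bm{T}_\ell)
\label{eq:one}
\end{equation}
for all $\ell\in\cV$. If no $\bm{A}\in\AAA$ satisfies these conditions, no such protocol exists.
\end{theorem}

We prove the theorem in the appendix.

\begin{remark}
The converse argument in~\cite{KS} also covers nonlinear recovery from linear transmissions. That case reduces to ours. Suppose that a node holds $\bm{M}\bm{x}$, and that some function $g$ satisfies $g(\bm{M}\bm{x})=x_m$ for all $\bm{x}$. Then $g(\bm{M}\bm{x}+\lambda\bm{M}\bm{y})=x_m+\lambda y_m$. So $g$ is linear on the image of $\bm{M}$, and any linear extension of this restriction is a linear decoder.
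\end{remark}

\section{Extension to many rounds}

In this section every node has a loop, so that $j\in\Nin(j)$. Loops do not affect what a protocol can do. Let $\bm{D}$ be the $k\times k$ integer matrix with $(\bm{D})_{j,v}=1$ if $v\in\Nin(j)$, and $(\bm{D})_{j,v}=0$ otherwise.

To state the bound in its original form, we recall some notation from~\cite{KS}.
\begin{itemize}
\item A matrix family is written as a pattern of zeros and free entries~$\star$. In $\AAA(\cS)$, the free entries of block $v$ fill the columns indexed by $\cS_v$.
\item For a nonnegative integer matrix $\bm{C}$ and a pattern $\BBB$, entry $(a,m)$ of $\bm{C}\cdot\BBB$ is $\star$ if $(\bm{C})_{a,b}\ne0$ and $(\BBB)_{b,m}=\star$ for some $b$. Otherwise it is $0$.
\item $\maxrank(\BBB)$ is the largest rank of a matrix in $\BBB$.
\item $\Gamma_j(\AAA(\cS))$ is the $n\times n$ matrix with the rows $\bm{e}_m$, $m\in\cS_j$, followed by zero rows.
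\end{itemize}

\subsection{Flooding and the adjacency matrix}

For $i\ge0$, let $\cP^{(i)}_j$ be the union of the sets $\cP_v$ over all $v$ with $(\bm{D}^i)_{j,v}\ne0$, that is, with a walk of length $i$ from $v$ to $j$. Then $\cP^{(0)}=\cP$, and for $i\ge1$,
\begin{equation}
\cP^{(i)}_j=\bigcup_{v\in\Nin(j)}\cP^{(i-1)}_v\ \supseteq\ \cP^{(i-1)}_j .
\label{eq:flood}
\end{equation}
Thus $\cP^{(i)}_j$ indexes the symbols that $j$ holds after $i$ rounds of flooding.

\begin{lemma}
\label{lem:flood}
For every $i\ge0$:
\begin{enumerate}
\item[(a)] $(\bm{D}^i\otimes\bm{E})\cdot\AAA=\AAA(\cP^{(i)})$;
\item[(b)] in any protocol, the knowledge space of node $j$ after $i$ rounds is contained in $\spn{\cP^{(i)}_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All entries in block $(j,v)$ of $\bm{D}^i\otimes\bm{E}$ equal $(\bm{D}^i)_{j,v}$. So an entry in block $j$ and column $m$ of the product is $\star$ exactly when some $v$ has $(\bm{D}^i)_{j,v}\ne0$ and $m\in\cP_v$. This is~(a). Part~(b) follows from~\eqref{eq:flood} by induction: each vector that $j$ holds after a round lay, before that round, in the knowledge space of some $v\in\Nin(j)$.
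\end{proof}

Call a protocol \emph{prompt} if equality holds in~(b) for every node after every round.

\subsection{The rank bound}

\begin{theorem}
\label{thm:many}
Let every node have a loop. Suppose that the requests can be met in $r_0$ rounds, as they can for any feasible assignment on an $r_0$-solvable network. For $r\ge r_0$, put
\begin{equation}
\tau=\sum_{i=1}^{r}\ \min_{\bm{A}^{(i)}\in(\bm{D}^{i-1}\otimes\bm{E})\cdot\AAA}\ \sum_{j\in\cV}\rank\big(\bm{A}^{(i)}_j\big),
\label{eq:tau}
\end{equation}
where the $i$-th minimum is subject to
\begin{multline}
\rank\begin{bmatrix}
(\diag(\bm{D}^{[j]})\otimes\bm{I})\cdot\bm{A}^{(i)}\\
\Gamma_j\big((\bm{D}^{i-1}\otimes\bm{E})\cdot\AAA\big)
\end{bmatrix}\\
=\maxrank\big((\diag(\bm{e}_j)\otimes\bm{I})\cdot(\bm{D}^i\otimes\bm{E})\cdot\AAA\big)
\label{eq:many}
\end{multline}
for all $j\in\cV$. Then:
\begin{enumerate}
\item[(a)] all the minima exist, and some $r$-round linear protocol meets all requests with exactly $\tau$ transmissions;
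\item[(b)] $\tau$ is the least number of transmissions in a prompt $r$-round linear protocol.
\end{enumerate}
\end{theorem}

This proof is also in the appendix. Part~(a) contains~\cite[Theorem~VI.4]{KS}, which is set in a strongly connected network with $\cP_\ell\cup\cT_\ell=[n]$ for all $\ell$. Part~(b) fails without the word ``prompt'': Example~\ref{ex:path} has $\tau=3$ for $r=2$, although two transmissions suffice.

\begin{remark}
\label{rem:conventions}
Feasibility and loops are not listed in the statement of~\cite[Theorem~VI.4]{KS}, but that statement needs both. Without feasibility, no protocol meets the requests. The unit diagonal of $\bm{D}$ is invoked in the appendix of~\cite{KS}, and without it~\eqref{eq:many} can be unsatisfiable. Indeed, take the loopless network $1\leftrightarrow2$ with $n=1$, $\cP_1=\{1\}$ and $\cP_2=\varnothing$. For $i=j=1$, the left side of~\eqref{eq:many} is $1$ and the right side is $0$.
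\end{remark}

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Condition~\eqref{eq:one} reads $K_\ell(\cP,\bm{A})\supseteq\spn{\cT_\ell}$. A node $\ell$ recovers its requests exactly when its final knowledge space contains $\spn{\cT_\ell}$. By Lemma~\ref{lem:round}(a), every $\bm{A}\in\AAA$ satisfying~\eqref{eq:one} for all $\ell$ therefore gives a successful protocol with $c(\bm{A})$ transmissions. By Lemma~\ref{lem:round}(b), every successful one-round protocol gives such an $\bm{A}$, and uses at least $c(\bm{A})$ transmissions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By Lemma~\ref{lem:flood}(a), the matrix $\bm{A}^{(i)}$ ranges over $\AAA(\cP^{(i-1)})$. For a $0/1$ vector $\bm{u}$, multiplication by $\diag(\bm{u})\otimes\bm{I}$ keeps the blocks $v$ with $u_v=1$ and sets the others to zero. Hence the left side of~\eqref{eq:many} is $\dim K_j(\cP^{(i-1)},\bm{A}^{(i)})$. The right side is the largest rank of $n$ rows taken from $\spn{\cP^{(i)}_j}$, which is $\dim\spn{\cP^{(i)}_j}$. By~\eqref{eq:update} and~\eqref{eq:flood}, the first of these spaces lies in the second. So~\eqref{eq:many} is equivalent to
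\begin{equation}
K_j\big(\cP^{(i-1)},\bm{A}^{(i)}\big)=\spn{\cP^{(i)}_j}.
\label{eq:prompt}
\end{equation}
If we choose $\rowspace(\bm{A}^{(i)}_v)=\spn{\cP^{(i-1)}_v}$ for every $v$, then~\eqref{eq:prompt} holds for all $j$ at once, by~\eqref{eq:flood}. Thus the minima exist.

By Lemma~\ref{lem:round} and~\eqref{eq:prompt}, the $i$-th minimum in~\eqref{eq:tau} is the least number of transmissions that takes the knowledge spaces $\spn{\cP^{(i-1)}_j}$ to the spaces $\spn{\cP^{(i)}_j}$ in one round. A prompt protocol is precisely a sequence of such rounds for $i=1,\dots,r$. This proves~(b).

Finally, some protocol meets the requests in $r_0$ rounds. Lemma~\ref{lem:flood}(b) and~\eqref{eq:flood} then give $\cT_j\subseteq\cP^{(r_0)}_j\subseteq\cP^{(r)}_j$ for all $j$. So every prompt $r$-round protocol meets the requests, and~(a) follows from~(b).
\end{proof}

\end{document}
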